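# Near-Optimal Low Order Models of Stochastic Switched Linear Systems in the $L_2$ Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-square stable switched linear systems (SLS) whose modes are i.i.d. with a known distribution. Let $\mathrm{opt}_r$ be the least error, in the stochastic $L_2$ gain, of any stable SLS of order $r$. Balanced truncation of the Hankel matrix, the target of earlier finite sample work, can miss $\mathrm{opt}_r$ by an arbitrary factor. We give a randomized algorithm that returns a stable SLS with error at most $(1+\epsilon)(\mathrm{opt}_r+\tau)$ and order $r\,\epsilon^{-6}\,\mathrm{polylog}(r,\kappa/\tau)$. Here $\tau$ is a chosen tolerance and $\kappa$ bounds a weighted sum of the impulse response. The number of arithmetic operations and semidefinite programs is polynomial in the dimensions, $1/\epsilon$ and $\kappa/\tau$. A deterministic version uses only $r$ states and loses a factor $O(r^{3/2})$. Both results hold for deterministic inputs and for inputs adapted to the modes. For a system of unknown order, with observed modes and uniformly bounded input and noise responses, $N$ noisy rollouts give error $(1+\epsilon)\mathrm{opt}_r+\widetilde O(N^{-\Delta_s/2})$, where $\Delta_s$ is the exponent of Sarkar, Rakhlin and Dahleh. No condition on Hankel singular values is needed.

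## 1 Introduction

A switched linear system with $s$ modes evolves as
$$x_{t+1}=\mathsf A_{\theta_t}x_t+Bu_t+\zeta_{t+1},\qquad y_t=Cx_t+\omega_t,\qquad x_0=0. \tag{1}$$
The state $x_t\in\mathbb R^n$ is hidden, $u_t\in\mathbb R^m$ is the input, $y_t\in\mathbb R^d$ is the output, and $\zeta_t,\omega_t$ are noise. The modes $\theta_t\in[s]$ are i.i.d. with $\mathbb P(\theta_t=i)=p_i>0$.

When the order $n$ is large or unknown, one wants a small model that behaves like (1). Sarkar, Rakhlin and Dahleh [1] posed this as a learning problem, with the stochastic $L_2$ gain as the distance between systems. They estimate a Hankel matrix and recover its balanced truncation. This leaves open whether the error of that model is comparable to the best possible at its order. The following variant of [3, Example I.3] shows that it need not be.

**Example 1.** Take two equally likely modes, identified with signs $\chi(\theta)=\pm1$. Let $0<a<1$ and $\varsigma=\sqrt{(1-a)/(1+a)}$. The system
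$$x'_{t+1}=ax'_t+(1-a)u_t,\qquad x''_{t+1}=\chi(\theta_t)x'_t,\qquad y_t=x''_t$$
has gain $1$. Its Gramians are $\varsigma^2I$ and $\mathrm{diag}((1-a^2)^{-1},1)$, so its Hankel singular values are $1/(1+a)$ and $\varsigma$.

Add a separate input–output channel that is a $K$-step delay with gain $2\varsigma$. It contributes $K$ singular values equal to $2\varsigma$. Dropping this channel shows that $\mathrm{opt}_2\le2\varsigma$, which tends to zero as $a\to1$. But balanced truncation to *any* order up to $K+1$ deletes $x''$ and has error at least $1$.

In particular, the bound $2s\sum_{i>r}\sigma_i$ stated in the appendix of [1] fails when the $\sigma_i$ are these Hankel singular values. They give no lower bound on the gain either: the transpose of the two-state system has the same singular values and gain $\varsigma$. This paper finds near-optimal models by a different route.

### 1.1 Related Work

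For linear time invariant (LTI) systems, Hankel singular values bound the optimal error from both sides [4]. Exact $H_\infty$ reduction is NP-hard already for scalar LTI systems [5].

For switched and stochastic systems, truncation with Gramians defined by matrix inequalities has upper error bounds [2, 3, 6]. These bounds sum over the discarded singular values and are not compared with the optimum. Other formulations involve nonconvex constraints [7, 8], or seek local optimality in an $H_2$-type norm [9]. Weighted automata have an $\ell^2$ truncation bound [10]. Recent finite sample results for switched and bilinear systems estimate Markov parameters or a full realization [15, 16]. We know of no efficient method for $s\ge2$ whose error in the $L_2$ gain is within a factor of the optimum that is independent of $n$.

Several ingredients are borrowed.

- The existence part of Proposition 3 follows the fixed point approach to the Adamjan–Arov–Krein theorem of Treil and Volberg [12], extended to several variables by Popescu [13]; see also [14].
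- Lemma 3 is the truncation argument of [2, 3].
- Proposition 4 is an energy increment argument. Its closest relative is the relevant subspace construction of [11], which concerns matrix product states in the Euclidean norm.

The main new step is to pass from Euclidean approximation to the induced gain with a nearly linear number of states.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm and $|x|_G^2=x^\top Gx$. For any array, $\|\cdot\|_2^2$ is the sum of its squared entries, with inner product $\langle\cdot,\cdot\rangle$. The pseudoinverse of $G$ is $G^\dagger$. The orthogonal projection onto $V$ is $P_V$, and $P_V^\perp=I-P_V$.

**Definition 1.** An SLS is *stable* if $\sum_ip_i\mathsf A_i\otimes\mathsf A_i$ has spectral radius below one. Let stable systems $M,M'$ be driven by the same modes and input, without noise. Set
$$\Delta(M,M')^2=\sup\Big\{\mathbb E\sum_t|y_t-y'_t|^2:\ u\text{ admissible},\ \mathbb E\sum_t|u_t|^2\le1\Big\}.$$
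For the *open-loop gain* of [1, 2], admissible inputs are deterministic. For the *adapted gain*, $u_t$ may depend on $\theta_1,\dots,\theta_t$. We fix either choice throughout. Finally, $\mathrm{opt}_r$ is the infimum of $\Delta(M,M')$ over stable $M'$ of order at most $r$.

**Series.** Choose an orthonormal basis $\chi_1\equiv1,\chi_2,\dots,\chi_s$ of $L^2(p)$ and write $\mathsf A_\theta=\sum_i\chi_i(\theta)A_i$. Stability says that $\Phi(X)=\sum_iA_i^\top XA_i$ has spectral radius below one. For a word $w=i_1\cdots i_t$ put $A_w=A_{i_1}\cdots A_{i_t}$ and $\chi_w=\chi_{i_1}(\theta_t)\cdots\chi_{i_t}(\theta_1)$. Expanding $u_t$ and $x_{t+1}$ in the orthonormal family $\{\chi_w:|w|=t\}$ turns the noiseless system into
$$x(\emptyset)=Bu(\emptyset),\qquad x(iw)=A_ix(w)+Bu(iw). \tag{2}$$

We identify the system $(C,A,B)$ with the series $f(w)=CA_wB$. Its output is the product $(fu)(w)=\sum_{w=w'\nu}f(w')u(\nu)$. An input is admissible when it is supported on the set $\mathcal I^*$ of words over $\mathcal I$, where $\mathcal I=\{1\}$ for the open-loop gain and $\mathcal I=[s]$ for the adapted gain. Thus $\Delta(M,M')=\|f-f'\|$, where
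$$\|f\|=\sup\{\|fu\|_2:\ u\text{ admissible},\ \|u\|_2\le1\}.$$
Allowing inputs with several columns does not change this supremum.

Let $f_t$ be the restriction of $f$ to words of length $t$, and let $(D_\mu f)(w)=\mu^{|w|}f(w)$. Then
$$\|f\|\le\sum_t\|f_t\|_2,\qquad \|D_\mu f\|\le\|f\|\quad(0\le\mu\le1). \tag{3}$$
The first bound holds because each coefficient of $f_tu$ is a single product. For the second, $D_z$ preserves the gain when $z$ is complex of modulus one, and $D_\mu$ is a Poisson average of these maps.

**Model spaces.** Let $\mathcal F=\ell^2([s]^*;\mathbb R^d)$. Let $S_i$ be the isometry that appends the letter $i$, so that $(S_i^*y)(w)=y(wi)$. A stable pair $(C,A)$ has observability map $\mathcal Ox=(CA_wx)_w$ and Gramian $Q=\mathcal O^*\mathcal O=\Phi(Q)+C^\top C$.

**Definition 2.** A *model space* is a finite dimensional subspace $V\subset\mathcal F$ with $S_i^*V\subset V$ for all $i$. We write $\mathcal G_V$ for the series whose $m$ columns lie in $V$, and $\mathrm{dist}(f,V)=\min_{g\in\mathcal G_V}\|f-g\|$. We write $\Theta_V$ for left multiplication by a series whose columns form an orthonormal basis of
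$$\big(\mathbb R^d\oplus S_1V\oplus\dots\oplus S_sV\big)\ominus V,$$
where $\mathbb R^d$ sits on the empty word.

By Lemma 1, every member of $\mathcal G_V$ is a stable SLS of order at most $\dim V$, and $\Theta_V$ is an isometry onto $V^\perp$. Operators act on series column by column.

**Definition 3.** For a stable pair $(C,A)$ and $q\ge0$, let
$$\mathcal E_q(C,A)=\{E:\ 0\preceq E\preceq\Phi(E)+C^\top C,\ \ \mathrm{tr}(Q^\dagger E)\le q\}. \tag{4}$$

Iterating the inequality gives $E\preceq Q$. This set is a convex relaxation of the model spaces of dimension $q$.

**Definition 4.** The *level* $\mathrm{lev}(G)$ of a matrix $G\succeq0$, for the pair $(A,B)$, is the infimum of the $\gamma\ge0$ for which there are $R\succeq K\succeq G$ with $\Phi(K)\preceq K$ and
$$\sum_{i\in\mathcal I}|A_ix+Bu_i|_R^2+\sum_{i\notin\mathcal I}|A_ix|_K^2\le|x|_R^2+\gamma^2\sum_{i\in\mathcal I}|u_i|^2\quad\text{for all }x,u_i. \tag{5}$$

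These conditions are linear matrix inequalities in $(G,R,K,\gamma^2)$.

## 3 Contributions

The results concern stable systems with i.i.d. modes of known distribution. Section 4.2 defines $\kappa$ and the meaning of "efficient".

- **Near-optimal reduction (Theorem 2).** An efficient randomized algorithm attains error $(1+\epsilon)(\mathrm{opt}_r+\tau)$ with
$$O\big(r\log^7(2r)\,\epsilon^{-6}\log^6(2\kappa/\tau)\big)$$
states. This count does not involve $n$, $s$, $m$ or $d$. Slow decay enters it only through $\log\kappa$.
- **Prescribed order (Theorem 1).** An efficient deterministic algorithm attains error $O(r^{3/2})(\mathrm{opt}_r+\tau)$ with $r$ states. With $2r$ states the factor is $O(\min\{r,\log(2\kappa/\tau)\})$.
- **Learning with unknown order (Theorem 3).** Under Assumptions 1 and 2, noisy data yield a model that competes with the best SLS of order $r$. The bound involves no Hankel singular value and no gap between singular values.

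## 4 Problem Formulation and Discussion

### 4.1 Data Generation

Theorems 1 and 2 take a realization as input. For Theorem 3 we instead observe $(u_t,y_t,\theta_t)$ along $N\ge2$ independent rollouts of (1), as in [1]. There we take $s\ge2$, and each rollout runs to time $t_0+1$, where $t_0=\lfloor\log_sN\rfloor$.

**Assumption 1.** All inputs, modes and noise vectors are independent. The inputs are $\mathcal N(0,I)$. The noise vectors are centered, with covariance at most $I$.

**Assumption 2.** For a known $\beta>0$, every product $\mathsf P$ of mode matrices, including the empty one, satisfies $\|C\mathsf PB\|_2\le\beta$ and $\|C\mathsf P\|_2\le\beta$. For an unknown $\rho\in(0,1)$ and all $t$,
$$\|f_t\|_2^2=\mathbb E\|C\mathsf A_{\theta_t}\cdots\mathsf A_{\theta_1}B\|_2^2\le\beta^2\rho^t.$$

The uniform bound is also assumed in [1], and the decay bound quantifies stability. No bound on $n$ is known. We put $\Delta_s=\log(1/\rho)/\log(s/\rho)$.

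### 4.2 The Role of $\kappa$ and $\tau$

The reduction algorithms receive $r\ge1$, $\epsilon\in(0,1]$, and numbers
$$\kappa\ge\sum_t(t+1)\|f_t\|_2,\qquad 0<\tau\le\kappa. \tag{6}$$
Every stable system has a finite $\kappa$. The decay bound in Assumption 2 allows $\kappa=4\beta/(1-\rho)^2$.

We call a procedure *efficient* if it uses polynomially many real arithmetic operations, symmetric eigendecompositions, and semidefinite programs (SDPs) of polynomial size. The polynomial is in the dimensions of its input, $r$, $1/\epsilon$ and $\kappa/\tau$. An SDP call returns an optimizer when the feasible set is compact, and otherwise a feasible point within a prescribed tolerance. We do not analyze bit complexity.

## 5 Algorithmic Details

Fitting a model in a given space $V$ is a convex problem, so the difficulty is to choose $V$. The method has three steps.

(a) Estimate the series $f$, if it is not given.

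(b) Select an initial model space by rounding an SDP.

(c) Enlarge the space using inputs on which all of its models perform badly.

| Purpose | Constants |
|---|---|
| Tolerance | $\sigma=\tau/3$ |
| Time scales | $J=\lceil\log_2(\kappa/\sigma)\rceil,\quad L=2^J,\quad\ell=J+1$ |
| Damping | $\lambda=1-1/L,\quad\bar f=D_\lambda f=(C,\lambda A,B)$ |
| Refinement | $\Lambda=\lceil\log_2r\rceil,\quad\delta=\epsilon/(6\ell(5\Lambda+6)),\quad T=\lceil2r/\delta^2\rceil$ |
| Order budget | $k_{\max}=2r+32T(\Lambda+1)\delta^{-4}$ |

A bar always refers to a damped system. By (3) and (6), $\|f-\bar f\|\le\kappa/L\le\sigma$. All results of this section are proved in Appendix B.

### 5.1 Impulse Response Estimation

For $|w|=t\le t_0$, let $\hat f(w)$ be the average of $\chi_w\,y_{t+1}u_0^\top$ over the rollouts. Put
$$b^2=20(t_0+1)(m+2)\big(2(t_0+1)\beta^2+d\big).$$
Keep the block $\hat f_t$ if $\|\hat f_t\|_2>2b\sqrt{s^t/N}$, and set all other blocks to zero. The resulting series $\tilde f$ has order at most $2mN$, using one state for each word and input coordinate.

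**Proposition 1.** Under Assumptions 1 and 2, with probability at least $0.95$ we have $\|\tilde f_t\|_2\le2\beta$ for all $t$, and
$$\|\tilde f-f\|\le\mathrm{err}_N:=\Big(3b(t_0+1)+\frac{2\beta}{1-\rho}\Big)N^{-\Delta_s/2}.$$

### 5.2 Model Selection

The first tool fits a model in a given space and finds one input that is hard for the whole space.

**Proposition 2.** Given a stable $f$ and a model space $V$, one can efficiently compute:

(a) a model $g\in\mathcal G_V$, with a certified bound on $\|f-g\|$ that is at most $\mathrm{dist}(f,V)+\sigma$;

(b) a stable realization of an admissible input $u$, with $m$ columns and $\|u\|_2=1$, such that
$$\|(f-g)u\|_2\ge(1-\epsilon/4)\,\mathrm{dist}(f,V)\quad\text{for all }g\in\mathcal G_V.$$

The second tool turns a point of the relaxation into a model space.

**Proposition 3.** Let $E\in\mathcal E_q(C,A)$ with $q>0$, and let $\eta,\xi\in(0,1)$. There is a model space $V$ with $\dim V<q/\eta$ and
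$$\mathcal O^*P_V^\perp\mathcal O\preceq\frac{Q-E}{1-\eta}+2\xi\sum_{t\ge0}\Phi^t(Q). \tag{7}$$
It can be computed in a number of operations polynomial in the dimensions, $1/\xi$ and $1/(1-\eta)$.

**Algorithm 1** (target order $k\ge r$).

1. Minimize $\mathrm{lev}(\bar Q-E)$ over $E\in\mathcal E_r(C,\lambda A)$, to within $\sigma$. The level is taken for the undamped pair $(A,B)$.
2. Apply Proposition 3 to $E$ and $(C,\lambda A)$, with $\eta=r/(k+1)$ and $\xi=\sigma^2/(8L\kappa^2)$. Call the result $V_0$.
3. Fit $\bar f$ in $\mathcal G_{V_0}$ by Proposition 2(a).

**Theorem 1.** Let $M$ be stable and let (6) hold. Algorithm 1 is efficient and returns a stable SLS $\widehat M$ of order at most $k$ with
$$\Delta(M,\widehat M)\le\Big[1+\big(\alpha+\tfrac32\big)\min\{2r,\ell\}\Big](\mathrm{opt}_r+\tau),\qquad\alpha=\sqrt{\frac{k+1}{k+1-r}}.$$

### 5.3 Refinement

Put $\mu_j=1-2^{-j}$ for $0\le j\le J$, and $\mu_{J+1}=1$. For a series $v$ write $v_\nu(w)=v(w\nu)$. The *multiscale Hankel matrix* of $v$ is the block row
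$$H(v)=\ell^{-1/2}\big[\,2^{-j/2}D_{\mu_j}v_\nu\,\big]_{0\le j\le J,\ \nu\in[s]^*}. \tag{8}$$

**Proposition 4.** Let $v$ have a given stable realization and $\|v\|_2\le1$. One can efficiently compute model spaces $W_0\subset\dots\subset W_\Lambda$ with $\dim W_i\le8\cdot2^i\delta^{-4}$ such that
$$\|(P_{W'}-P_{W_i})H(v)\|_2\le\delta \tag{9}$$
for every model space $W'\supset W_i$ with $\dim W'\le\dim W_i+2^i$.

**Algorithm 2.** Compute $V_0$ by Algorithm 1 with $k=2r$. A *run* starts from $V=V_0$ and repeats the following $T$ times.

1. Find $u$ by Proposition 2(b), applied to $\bar f$ and $V$.
2. Minimize $\|(\bar f-g)u\|_2$ over $g\in\mathcal G_V$, and let $e=(\bar f-g)u$ be the residual. If $e=0$, end the run.
3. Apply Proposition 4 to $v=\Theta_V^*e/\|e\|_2$.
4. Draw $i\in\{0,\dots,\Lambda\}$ with $\mathbb P(i\ge j)=2^{-j}$ for $j\le\Lambda$. Replace $V$ by $V\oplus\Theta_VW_i$.

Perform five independent runs. Fit $\bar f$ in $V_0$ and in each final space of dimension at most $k_{\max}$. Return the model with the smallest certified error.

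**Theorem 2.** Let $M$ be stable and let (6) hold. Algorithm 2 is efficient and returns a stable SLS $\widehat M$ of order at most $k_{\max}=O(r\log^7(2r)(\ell/\epsilon)^6)$. With probability at least $31/32$,
$$\Delta(M,\widehat M)\le(1+\epsilon)(\mathrm{opt}_r+\tau).$$

The proof measures how much of an unknown near-optimal model lies outside $V$. This potential starts at no more than $r$. While the error is too large, some $W_i$ lowers it by at least $2^{i+1}\delta^2$. The algorithm cannot tell which index is useful, but the random choice makes the expected progress comparable to the expected number of added states, up to a factor $O((\Lambda+1)\delta^{-6})$.

### 5.4 Parameter Estimation

We apply the reduction algorithms to $\tilde f$, with $\kappa=\beta(t_0+1)(t_0+2)$ and $\tau=\beta/\sqrt N$. The returned realization $(\widehat C,\widehat A,\widehat B)$ gives the mode matrices $\widehat{\mathsf A}_\theta=\sum_i\chi_i(\theta)\widehat A_i$.

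**Theorem 3.** Let $M$ be stable and satisfy Assumptions 1 and 2, with $s\ge2$ and $p$ known. Algorithm 2 returns a stable SLS of order $O(r\log^7(2r)\,\epsilon^{-6}\log^6N)$ such that, with probability at least $0.9$,
$$\Delta(M,\widehat M)\le(1+\epsilon)\,\mathrm{opt}_r+5\,\mathrm{err}_N.$$
With the same probability, Algorithm 1 with $k=r$ has error $O(r^{3/2})(\mathrm{opt}_r+\mathrm{err}_N)$. Both use a number of operations and SDP calls polynomial in $N,s,m,d,r,1/\epsilon$, and neither needs $n$ or $\rho$.

## 6 Discussion

The aim of [1] was a good low order model of an SLS of unknown order. Theorems 2 and 3 provide one that is nearly optimal in the distance used there, at a polylogarithmic cost in order. They also cover the adapted gain, which is the relevant norm when the input comes from feedback.

There are limitations. The constants and the exponent six are large, so Algorithm 2 is a complexity result and not yet a practical method. The running time is polynomial in $\kappa/\tau$, not in its logarithm. We do not improve the statistical exponent of [1], and unlike [1] we take $p$ as known. It remains open here whether the factor $\ell$ can be removed from the order, and whether the results extend to Markov switching.

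## References

[1] T. Sarkar, A. Rakhlin, M. Dahleh. Data driven estimation of stochastic switched linear systems of unknown order. arXiv:1909.04617.

[2] G. Kotsalis, A. Megretski, M. Dahleh. Balanced truncation for a class of stochastic jump linear systems and model reduction for hidden Markov models. *IEEE Trans. Automat. Control* 53, 2008.

[3] P. Benner, T. Damm, Y. R. Rodriguez Cruz. Dual pairs of generalized Lyapunov inequalities and balanced truncation of stochastic linear systems. arXiv:1504.02155.

[4] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39, 1984.

[5] Scalar $H_\infty$ rational approximation is NP-hard. arXiv:2612.46146.

[6] M. Petreczky, R. Wisniewski, J. Leth. Balanced truncation for linear switched systems. *Nonlinear Anal. Hybrid Syst.* 10, 2013.

[7] L. Zhang, B. Huang, J. Lam. $H_\infty$ model reduction of Markovian jump linear systems. *Systems Control Lett.* 50, 2003.

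[8] C. Beck, J. Doyle, K. Glover. Model reduction of multidimensional and uncertain systems. *IEEE Trans. Automat. Control* 41, 1996.

[9] M. Redmann, M. Freitag. Optimization based model order reduction for stochastic systems. arXiv:2007.10178.

[10] B. Balle, P. Panangaden, D. Precup. Singular value automata and approximate minimization. *Math. Structures Comput. Sci.* 29, 2019.

[11] C. Cedillo Vayson de Pradenne, J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.

[12] S. Treil, A. Volberg. A fixed point approach to Nehari's problem and its applications. *Oper. Theory Adv. Appl.* 71, 1994.

[13] G. Popescu. Multivariable Nehari problem and interpolation. *J. Funct. Anal.* 200, 2003.

[14] C. Lacroce, P. Panangaden, G. Rabusseau. Towards an AAK theory approach to approximate minimization in the multi-letter case. arXiv:2206.00172.

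[15] D. Rácz, M. Petreczky, B. Daróczy. A finite-sample bound for identifying partially observed linear switched systems from a single trajectory. arXiv:2503.13766.

[16] Y. Sattar, Y. Jedra, M. Fazel, S. Dean. Finite sample identification of partially observed bilinear dynamical systems. arXiv:2501.07652.

[17] G. Popescu. Characteristic functions for infinite sequences of noncommuting operators. *J. Operator Theory* 22, 1989.

[18] F. Kubo, T. Ando. Means of positive linear operators. *Math. Ann.* 246, 1980.

## Appendix A: Results on Systems Theory

Parts (a) and (b) of the first lemma are classical; see [17].

**Lemma 1.** Let $V$ be a model space and $\Theta=\Theta_V$. Let $\mathcal O$ be the observability map of a stable pair $(C,A)$.

(a) The range of $\mathcal O$ is a model space. Conversely, $V$ is the range of an isometric observability map of a stable pair with $\dim V$ states.

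(b) $\Theta$ is an isometry onto $V^\perp$, and $\|\Theta h\|=\|h\|$. The map $\Theta^*\mathcal O$ is the observability map of a pair $(C',A)$. The map $W\mapsto V\oplus\Theta W$ is a bijection from model spaces in the domain of $\Theta$ to model spaces containing $V$.

(c) $\mathcal O^*P_V\mathcal O\in\mathcal E_q(C,A)$ for $q=\mathrm{tr}(P_VP_{\mathrm{ran}\,\mathcal O})\le\dim V$.

*Proof.* (a) Observability maps are characterized by $S_i^*\mathcal O=\mathcal OA_i$ and $Cx=(\mathcal Ox)(\emptyset)$. For an isometry onto $V$, these equations define $(C,A)$. The pair is stable because $x^\top\Phi^t(I)x=\sum_{|w|\ge t}|(\mathcal Ox)(w)|^2\to0$.

(b) Let $\mathcal L=\mathbb R^d\oplus\bigoplus_iS_iV$, which contains $V$. Then
$$V^\perp=(\mathcal L\ominus V)\oplus\bigoplus_iS_iV^\perp.$$
After $t$ iterations of this identity, the remainder is supported on words of length at least $t$. So the shifts of $\mathcal L\ominus V$ are mutually orthogonal and span $V^\perp$. This is the first claim.

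The gain is preserved because $(\Theta h)u=\Theta(hu)$. The remaining claims follow because $\Theta$ commutes with each $S_i$ and $(V\oplus\Theta W)^\perp=\Theta W^\perp$.

(c) We have $P_V\preceq P_{\mathcal L}=P_{\mathbb R^d}+\sum_iS_iP_VS_i^*$. Multiply by $\mathcal O^*$ on the left and $\mathcal O$ on the right. For the trace, use $\mathcal OQ^\dagger\mathcal O^*=P_{\mathrm{ran}\,\mathcal O}$. ∎

Inner products of realized series are obtained from linear Stein equations. Sums and products are parallel and series connections. Hence all these objects are computable by linear algebra.

For a stable $f=(C,A,B)$ define $\Gamma x=(Cx,(\mathcal OA_ix)_{i\notin\mathcal I})$. Every word outside $\mathcal I^*$ factors uniquely as $wi\nu$ with $i\notin\mathcal I$ and $\nu\in\mathcal I^*$. So, for admissible $u$ with state (2),
$$\|fu\|_2^2=\sum_{\nu\in\mathcal I^*}\|\Gamma x(\nu)\|_2^2,\qquad\Gamma^*\Gamma=Q-\sum_{i\in\mathcal I}A_i^\top QA_i. \tag{10}$$

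**Lemma 2.**

(a) The Gramian of a stable $f=(C,A,B)$ satisfies $\mathrm{lev}(Q)\le\|f\|$.

(b) The level is monotone, and $\mathrm{lev}(c^2G)=c\,\mathrm{lev}(G)$ for $c>0$. If $|x|_G\le|x|_{G_1}+|x|_{G_2}$ for all $x$, then $\mathrm{lev}(G)\le\mathrm{lev}(G_1)+\mathrm{lev}(G_2)$.

(c) If another pair is connected in parallel with $(A,B)$, then $\mathrm{lev}(G\oplus0)=\mathrm{lev}(G)$.

(d) Let $x$ be the state of $(\mu A,B)$ under an admissible input $u$, with $0\le\mu<1$. Then $\sum_\nu|x(\nu)|_G^2\le\mathrm{lev}(G)^2\|u\|_2^2/(1-\mu^2)$.

*Proof.* (a) For $\gamma>\|f\|$ take $K=Q$ and
$$|x|_R^2=\sup\{\|\mathcal Ox+fu\|_2^2-\gamma^2\|u\|_2^2:\ u\text{ admissible},\ u(\emptyset)=0\}.$$
This is a finite quadratic form, and $R\succeq Q$. Splitting words by their last letter gives
$$|x|_R^2=\|\Gamma x\|_2^2+\sum_{i\in\mathcal I}\sup_{u_i}\big(|A_ix+Bu_i|_R^2-\gamma^2|u_i|^2\big), \tag{11}$$
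which implies (5).

(b) Feasible tuples $(G,R,K,\gamma^2)$ form a convex cone, and remain feasible when $G$ decreases. For the last claim use $G\preceq G_1/c+G_2/(1-c)$ and optimize over $c\in(0,1)$.

(c) In one direction, pad $R$ and $K$ with zeros. In the other, minimize both quadratic forms over the added state. This preserves every inequality in Definition 4.

(d) Take feasible $R,K,\gamma$. Let $a_t$ be the sum over $|\nu|=t$ of $|x(\nu)|_R^2$ when $\nu\in\mathcal I^*$, and of $|x(\nu)|_K^2$ otherwise. Then (5) and $\Phi(K)\preceq K$ give $a_t\le\mu^2a_{t-1}+\gamma^2\sum_{|\nu|=t}|u(\nu)|^2$, with $a_{-1}=0$. Sum over $t$. ∎

In the next two lemmas, $h=(C,\lambda A,B)$ is stable, with observability map $\mathcal O$ and Gramian $Q$. Levels refer to the undamped pair $(A,B)$.

**Lemma 3.** If $h$ has $n$ states, then $\|h\|\le2n\,\mathrm{lev}(Q)$.

*Proof.* Take feasible $R\succeq Q$ and $\gamma$. Inequality (5) persists when $A$ is replaced by $\lambda A$, so we absorb $\lambda$ into $A$. Choose coordinates in which $Q$ and $R$ are diagonal. All words below lie in $\mathcal I^*$.

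Let $\Pi_k$ keep the first $k$ coordinates, and let $x^k$ solve (2) with $\Pi_k$ applied at every step. Fix $k$ and put $x^\pm=x^k\pm x^{k-1}$. Let $z(i\nu)$ be the $k$th coordinate of $A_ix^{k-1}(\nu)+Bu(i\nu)$. With $e_k$ the $k$th unit vector,
$$\Pi_kA_ix^-(\nu)=x^-(i\nu)-z(i\nu)e_k,$$
$$\Pi_k\big(A_ix^+(\nu)+2Bu(i\nu)\big)=x^+(i\nu)+z(i\nu)e_k.$$
The same definitions and identities apply at the empty word, with parent state zero.

Both $x^+$ and $x^-$ have $k$th coordinate $x^k_k$. Put $c_t=2\sum_{|\nu|\le t}z(\nu)x_k^k(\nu)$. Take squared $Q$-norms in the first identity and squared $R$-norms in the second, and sum to depth $t$. Using (10) and (5), and dropping nonnegative terms, we get
$$\sum_{|\nu|<t}\|\Gamma x^-(\nu)\|_2^2\le Q_{kk}c_t,\qquad R_{kk}c_t\le4\gamma^2\|u\|_2^2.$$
Since $0\le Q_{kk}\le R_{kk}$, this gives $\|\Gamma(x^k-x^{k-1})\|_2\le2\gamma\|u\|_2$. Sum over $k$ and apply (10). ∎

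**Lemma 4.** Let $u$ be admissible and let $\|u\|_2,\|v\|_2\le1$. Then $\|H(v)\|_2\le1$, and there is a matrix $Y$ such that
$$\langle v,hu\rangle=\ell\,\langle H(v),\mathcal OY\rangle,\qquad\mathrm{tr}(Y^\top GY)\le\mathrm{lev}(G)^2\quad\text{for all }G\succeq0.$$
In particular, $\|h\|\le\ell\,\mathrm{lev}(Q)$.

*Proof.* We have $\sum_\nu\|D_{\mu_j}v_\nu\|_2^2\le(1-\mu_j^2)^{-1}\le2^j$, so $\|H(v)\|_2\le1$.

Put $c_j=\mu_{j+1}-\mu_j$. For every $t\ge0$,
$$\sum_{j=0}^Jc_j\sum_{a+a'=t}\mu_j^a\mu_{j+1}^{a'}=\sum_{j=0}^J\big(\mu_{j+1}^{t+1}-\mu_j^{t+1}\big)=1.$$
Multiply each coefficient of $h$ of length $t$ by this identity, cutting its word after the first $a$ letters. Let $x_j$ be the state of $(\mu_{j+1}\lambda A,B)$ under $u$. Then
$$\langle v,hu\rangle=\sum_jc_j\sum_\nu\langle D_{\mu_j}v_\nu,\mathcal Ox_j(\nu)\rangle.$$
The rearrangement is valid because $\sum_t\|h_t\|_2<\infty$.

Take $Y=\ell^{-1/2}[2^{j/2}c_jx_j(\nu)]_{j,\nu}$. By Lemma 2(d),
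$$\mathrm{tr}(Y^\top GY)\le\frac{\mathrm{lev}(G)^2}{\ell}\sum_{j=0}^J\frac{2^jc_j^2}{1-\mu_{j+1}\lambda}.$$
The summand is at most $1/2$ for $j<J$, and equals $1$ for $j=J$. The last claim follows from Cauchy–Schwarz with $G=Q$. ∎

## Appendix B: Proofs from the Main Paper

### B.1 Proof of Proposition 1

We have $\mathbb E[y_{t+1}u_0^\top\mid\theta]=\sum_{|w|=t}f(w)\chi_w$, so $\hat f_t$ is unbiased. Orthonormality gives $\sum_{|w|=t}\chi_w^2=(p_{\theta_1}\cdots p_{\theta_t})^{-1}$. The two assumptions give
$$\mathbb E\big[|y_{t+1}|^2|u_0|^2\mid\theta\big]\le(m+2)\big(2(t+1)\beta^2+d\big).$$
So $\mathbb E\|\hat f_t-f_t\|_2^2$ is at most $s^t/N$ times this bound. Put $b_t=b\sqrt{s^t/N}$. By Markov's inequality and a union bound, $\|\hat f_t-f_t\|_2\le b_t$ for all $t\le t_0$ with probability at least $0.95$.

On this event, a kept block has $\|f_t\|_2>b_t$ and a discarded block has $\|f_t\|_2\le3b_t$. Hence $\|\tilde f_t\|_2\le2\beta$, and for $t\le t_0$,
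$$\|\tilde f_t-f_t\|_2\le3\min\{b_t,\beta\rho^{t/2}\}\le3bN^{-\Delta_s/2}.$$
The last step bounds the minimum by a weighted geometric mean, using $\beta\le b$ and $s^{\Delta_s}\rho^{1-\Delta_s}=1$.

Since $\rho^{t_0+1}\le N^{-\Delta_s}$, the blocks beyond $t_0$ contribute at most $2\beta N^{-\Delta_s/2}/(1-\rho)$. Now apply (3). ∎

### B.2 Proof of Proposition 2

Connect $f$ and a basis of $\mathcal G_V$ in parallel. The errors $f-g$ are then the systems $(C_c,A,B)$, where $(A,B)$ is fixed and $C_c$ is affine in the coefficient vector $c$ of $g$. The map $\Gamma_c$ in (10) is also affine in $c$.

(a) Consider the condition
$$\|\Gamma_cx\|_2^2+\sum_{i\in\mathcal I}|A_ix+Bu_i|_R^2\le|x|_R^2+\gamma^2\sum_{i\in\mathcal I}|u_i|^2,\qquad R\succeq0.$$
By (11), it is feasible whenever $\gamma>\|f-g\|$. Summing it along (2) shows that it implies $\|f-g\|\le\gamma$. By a Schur complement, it is a linear matrix inequality in $(c,R,\gamma^2)$.

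(b) We use the covariance parametrization of linear quadratic control. Write $x=z+Bu$ and $\Psi(X)=\sum_{i\in\mathcal I}A_iXA_i^\top$. For a unit admissible input, the matrix $\Sigma=\sum_{\nu\in\mathcal I^*}[z;u](\nu)\,[z;u](\nu)^\top$ belongs to
$$\mathcal S=\{\Sigma\succeq0:\ \mathrm{tr}\,\Sigma_{uu}=1,\ \Sigma_{zz}=\Psi(X)\},\qquad X=[I\ B]\,\Sigma\,[I\ B]^\top.$$
By (10), the squared output error is $\mathrm{tr}(\Gamma_c^*\Gamma_cX)$.

On $\mathcal S$ we have $X\preceq(1+a)\Psi(X)+(1+1/a)BB^\top$ for every $a>0$. Choose $a$ so small that $(1+a)\Psi$ is stable, and iterate. This shows that $\mathcal S$ is compact and that the range of $X$ lies in $\mathcal R=\sum_{\nu\in\mathcal I^*}\mathrm{ran}(A_\nu B)$.

Conversely, let $\Sigma\in\mathcal S$ and $F=\Sigma_{uz}\Sigma_{zz}^\dagger$, and suppose that $\Omega=\Sigma_{uu}-F\Sigma_{zz}F^\top\succ0$. Use the input $u(\emptyset)=\Omega^{1/2}$, with $u(\nu)=Fz(\nu)$ on the other words of $\mathcal I^*$. Define $\Psi_F$ like $\Psi$, from the matrices $(I+BF)A_i$. Then
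$$X=\Psi_F(X)+B\Omega B^\top.$$
Our input generates the state covariance $X'=\sum_t\Psi_F^t(B\Omega B^\top)\preceq X$. Feedback preserves the reachable space, so $X'$ has range $\mathcal R$. Thus $X$ is bounded by a multiple of $X'$. It follows that $\Psi_F^t(X)\to0$ and $X'=X$. So the input generates $\Sigma$, and its closed-loop realization is stable on its reachable space.

Let $\Sigma_0\in\mathcal S$ come from the impulse $u(\emptyset)=I/\sqrt m$. It dominates $\mathrm{diag}(0,I/m)$. Hence every mixture that gives positive weight to $\Sigma_0$ has $\Omega\succ0$ and is generated by an input. By the minimax theorem,
$$\mathrm{dist}(f,V)^2=\min_c\max_{\Sigma\in\mathcal S}\mathrm{tr}(\Gamma_c^*\Gamma_cX)=\max_{\Sigma\in\mathcal S}\min_c\mathrm{tr}(\Gamma_c^*\Gamma_cX).$$
The objective is quadratic in $c$, with coefficients linear in $\Sigma$, so the last problem is an SDP. Take an optimizer $\Sigma$ and return the input that generates $(1-\epsilon/4)\Sigma+(\epsilon/4)\Sigma_0$. ∎

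### B.3 Proof of Proposition 3

Factor out $\ker Q$ and choose coordinates with $Q=I$. Put $Z=(E-\eta I)/(1-\eta)$. Then $Z\preceq I$ and $Z\preceq\Phi(Z)+C^\top C$, and $Z$ has $k<q/\eta$ positive eigenvalues. The monotone affine map
$$\mathcal T(X)=(1-\xi)\big(\Phi(X)+C^\top C\big)+\xi I$$
satisfies $\mathcal T(I)=I$, $\mathcal T(Z)\succeq Z$ and $\mathcal T(0)\succeq\xi I$.

*Step 1: a matrix of rank $k$.* For $F\succ0$ let
$$Z_F=F^{1/2}\,\big|F^{-1/2}ZF^{-1/2}\big|\,F^{1/2},$$
where $|\cdot|$ is the matrix absolute value. Then $(Z+Z_F)/2$ has rank $k$ and dominates both $0$ and $Z$. If $F\succeq\pm Z$, then $Z_F\preceq F$.

The matrix $Z_F$ is the geometric mean of $F$ and $ZF^{-1}Z$. This mean is monotone in both arguments and jointly homogeneous [18]. So if $F$ and $F'$ are each at most $1+a$ times the other, the same holds for $Z_F$ and $Z_{F'}$.

Starting from $F_0=2I-Z$, iterate
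$$E_t=\tfrac12(Z+Z_{F_t}),\qquad F_{t+1}=2\mathcal T(E_t)-Z=(1-\xi)\Phi(Z_{F_t})+\Xi,$$
where $\Xi=\mathcal T(Z)-Z+\mathcal T(0)\succeq\xi I$. Since $\mathcal T(E_t)$ dominates $0$ and $Z$, we have $F_t\succeq\pm Z$ for all $t$. By induction,
$$E_0\preceq I,\qquad E_{t+1}\preceq\mathcal T(E_t)\preceq I,\qquad\xi I\preceq F_t\preceq cI,\quad c=\frac2{1-\eta}.$$

Let $a_t$ be the least $a\ge0$ such that $F_t$ and $F_{t+1}$ are each at most $1+a$ times the other. Then $F_{t+1}-\Xi$ and $F_{t+2}-\Xi$ are each at most $1+a_t$ times the other. Since $\Xi\succeq(\xi/c)F_j$ for every $j$, we get $a_{t+1}\le(1-\xi/c)a_t$.

Also $a_0\le c/\xi$, so $a_t\le\xi/c$ at $t=\lceil(2c/\xi)\log(c/\xi)\rceil$. For this $t$ we have $E_t\preceq E_{t+1}+\xi I$, and therefore
$$Z\preceq E_t\preceq\Phi(E_t)+C_+^\top C_+,\qquad C_+=[C;\sqrt{2\xi}\,I].$$

*Step 2: a model space.* Write $E_t=X^\top X$, where $X$ has $k$ rows. The last inequality gives a contraction $[\widehat A_1;\dots;\widehat A_s;\widehat C]$ with
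$$X=\sum_i\widehat A_i^\top XA_i+\widehat C^\top C_+.$$
The observability map $\widehat{\mathcal O}$ of $(\widehat C,\widehat A)$ is a contraction into $\ell^2$, and its range $V_+$ is a model space. Let $\mathcal O_+$ be the observability map of $(C_+,A)$. Iterating the identity and using $\Phi^j(I)\to0$ gives $X=\widehat{\mathcal O}^*\mathcal O_+$. Thus $\mathcal O_+^*P_{V_+}\mathcal O_+\succeq E_t\succeq Z$, and
$$\mathcal O_+^*P_{V_+}^\perp\mathcal O_+\preceq I-Z+2\xi\sum_j\Phi^j(I).$$
Deleting the added output coordinates maps $V_+$ onto a model space $V$ of dimension at most $k$, and does not increase distances. Since $I-Z=(I-E)/(1-\eta)$, this proves (7). ∎

### B.4 Proof of Theorem 1

Let $g^\circ=(C^\circ,A^\circ,B^\circ)$ be any stable system of order at most $r$. Connect it in parallel with $f$. The quadratic form
$$\|\bar{\mathcal O}x-\bar{\mathcal O}^\circ x^\circ\|_2^2 \tag{12}$$
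is dominated by the Gramian form of the undamped system $f-g^\circ$. By Lemma 2(a), its level is at most $\|f-g^\circ\|$.

Let $U=\mathrm{ran}\,\bar{\mathcal O}^\circ$ and $E^\circ=\bar{\mathcal O}^*P_U\bar{\mathcal O}$. By Lemma 1(c), $E^\circ\in\mathcal E_r(C,\lambda A)$. The form of $\bar Q-E^\circ$ is at most (12) for every $x^\circ$. So Lemma 2(c) gives $\mathrm{lev}(\bar Q-E^\circ)\le\|f-g^\circ\|$. The SDP in step 1 therefore has value at most $\mathrm{opt}_r$.

From now on put $\gamma=\mathrm{opt}_r+\sigma$, and fix $g^\circ$ with $\|f-g^\circ\|\le\gamma$. The computed $E$ has $\mathrm{lev}(\bar Q-E)\le\gamma$. For the damped pair, the sum in (7) equals
$$\sum_t(t+1)\lambda^{2t}\Phi^t(C^\top C)\preceq LQ.$$
Proposition 3 and Lemma 2 now give $\dim V_0\le k$ and
$$\mathrm{lev}(\bar{\mathcal O}^*P_{V_0}^\perp\bar{\mathcal O})\le\alpha\gamma+\sqrt{2\xi L}\,\kappa\le(\alpha+\tfrac12)\gamma.$$

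Define $G(V)=(\bar{\mathcal O}^\circ)^*P_V^\perp\bar{\mathcal O}^\circ$ and $G_0=G(V_0)$. We have
$$\|P_{V_0}^\perp\bar{\mathcal O}^\circ x^\circ\|_2\le\|P_{V_0}^\perp\bar{\mathcal O}x\|_2+\|\bar{\mathcal O}x-\bar{\mathcal O}^\circ x^\circ\|_2.$$
So Lemma 2(b) and (c) give, for the pair $(A^\circ,B^\circ)$,
$$\mathrm{lev}(G_0)\le(\alpha+\tfrac32)\gamma. \tag{13}$$

The series $h=\Theta_{V_0}^*\bar g^\circ$ has a realization $(C',\lambda A^\circ,B^\circ)$ with Gramian $G_0$. By Lemmas 3 and 4,
$$\|\bar g^\circ-P_{V_0}\bar g^\circ\|=\|h\|\le\min\{2r,\ell\}(\alpha+\tfrac32)\gamma.$$
Also $P_{V_0}\bar g^\circ\in\mathcal G_{V_0}$, and $\|\bar f-\bar g^\circ\|\le\gamma$ by (3). These bound $\mathrm{dist}(\bar f,V_0)$. Damping and fitting each add at most $\sigma$ to the error, and $3\sigma=\tau$.

The algorithm is efficient because $1/(1-\eta)\le r+1$ and $1/\xi=O((\kappa/\tau)^3)$. ∎

### B.5 Proof of Proposition 4

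Write $H=H(v)$ and $v=(C_v,A_v,B_v)$. Then $H=\mathcal O_HB_H$, where $\mathcal O_H$ is the observability map of the parallel connection of the $\ell$ pairs $(C_v,\mu_jA_v)$. Moreover,
$$B_HB_H^\top=\ell^{-1}\bigoplus_j2^{-j}\sum_\nu A_{v,\nu}B_vB_v^\top A_{v,\nu}^\top.$$
Replacing $B_H$ by the square root of this matrix changes no norm in (9). So we may treat $H$ as a stable system of polynomial size, with Gramian $Q_H$ and map $\Phi_H$. By (8),
$$\sum_t\mathrm{tr}\big(B_H^\top\Phi_H^t(Q_H)B_H\big)=\sum_w(|w|+1)\|H(w)\|_2^2\le\frac1\ell\sum_j\frac{2^{-j}}{(1-\mu_j^2)^2}\le L.$$
The same bound holds for each $\Theta_W^*H$, which has the same dynamics and a smaller Gramian.

Start with $W=0$ and $i=0$. For the system $\Theta_W^*H$, maximize $\mathrm{tr}(B_H^\top EB_H)$ over $E\in\mathcal E_{2^i}$. If the value is at most $\delta^2$, then (9) holds for $W$ by Lemma 1(b) and (c). In that case set $W_i=W$ and increase $i$.

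Otherwise apply Proposition 3 with $\eta=\delta^2/4$ and $\xi=\delta^2/(12L)$, obtaining a space $U$. Replace $W$ by $W\oplus\Theta_WU$ and repeat. This adds at most $4\cdot2^i/\delta^2$ dimensions. The energy $a=\|P_W^\perp H\|_2^2\le1$ drops to at most
$$\frac{a-\delta^2}{1-\eta}+\frac{\delta^2}6\le a-\frac{\delta^2}2.$$
So there are at most $2/\delta^2$ enlargements in total, which gives the dimension bounds. ∎

### B.6 Proof of Theorem 2

Keep $\gamma$, $g^\circ$ and $G(\cdot)$ from Section B.4. Since $k=2r$ gives $\alpha<\sqrt2$, inequality (13) gives $\mathrm{lev}(G_0)\le3\gamma$. For $V\supset V_0$ define
$$\phi(V)=\mathrm{tr}\big(G_0^\dagger G(V)\big)\in[0,r].$$
This potential does not increase as $V$ grows.

**Claim.** In a round with $\mathrm{dist}(\bar f,V)>(1+\epsilon)\gamma$, some $i\in\{0,\dots,\Lambda\}$ satisfies
$$\phi(V)-\phi(V\oplus\Theta_VW_i)\ge2^{i+1}\delta^2.$$

*Step 1: the residual correlates with $g^\circ$.* Proposition 2(b) gives
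$$\|e\|_2\ge(1-\epsilon/4)(1+\epsilon)\gamma\ge(1+\epsilon/2)\gamma.$$
By least squares, $e\perp gu$ for all $g\in\mathcal G_V$, and so $\langle e,\bar fu\rangle=\|e\|_2^2$. Put $h=\Theta_V^*\bar g^\circ$, so that $\bar g^\circ=P_V\bar g^\circ+\Theta_Vh$. Since $\|\bar f-\bar g^\circ\|\le\gamma$,
$$\langle v,hu\rangle=\frac{\langle e,\bar g^\circ u\rangle}{\|e\|_2}\ge\|e\|_2-\gamma\ge\frac{\epsilon\gamma}2.$$
Let $\mathcal O'=\Theta_V^*\bar{\mathcal O}^\circ$ and $H=H(v)$. Apply Lemma 4 to $h$ and divide its matrix $Y$ by $3\gamma$. Then
$$\langle H,\mathcal O'Y\rangle\ge\frac\epsilon{6\ell}=(5\Lambda+6)\delta,\qquad\|\mathcal O'Y\|_2^2\le\mathrm{tr}(Y^\top G_0Y)\le1.$$

*Step 2: one layer carries part of the correlation.* The range of $\mathcal O'$ is a model space of dimension at most $r\le2^\Lambda$. Apply (9) with $W'=W_\Lambda+\mathrm{ran}\,\mathcal O'$. This gives $\langle P_{W_\Lambda}^\perp H,\mathcal O'Y\rangle\le\delta$. With $W_{-1}=0$, some $i$ therefore satisfies
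$$\langle(P_{W_i}-P_{W_{i-1}})H,\mathcal O'Y\rangle\ge5\delta.$$
Let $\Theta_1=\Theta_{W_{i-1}}$, and put
$$H_1=\Theta_1^*H,\qquad\mathcal O_1=\Theta_1^*\mathcal O',\qquad W=\Theta_1^*W_i,\qquad F=P_WH_1.$$
Then $\|F\|_2\le1$ and $\langle F,\mathcal O_1Y\rangle\ge5\delta$.

*Step 3: the drop in potential bounds a relaxed dimension.* Stack output coordinates to form the observability map
$$\mathcal O_+=[\mathcal O_1;\ \Theta_{V_0}^*\bar{\mathcal O}^\circ],$$
whose dynamics are $\lambda A^\circ$. Its Gramian satisfies $G_0\preceq G_+\preceq2G_0$. Let $U_+$ be its range, and pad $W$ and $F$ with zero outputs. Since $\|\mathcal O_+Y\|_2^2\le2$, Cauchy–Schwarz gives
$$\|P_{U_+}F\|_2^2\ge\tfrac{25}2\delta^2. \tag{14}$$
The matrices $G_+$ and $G_0$ have the same kernel, so $G_+^\dagger\preceq G_0^\dagger$. Hence
$$\begin{aligned}q:=\mathrm{tr}(P_WP_{U_+})&=\mathrm{tr}(G_+^\dagger\mathcal O_1^*P_W\mathcal O_1)\le\mathrm{tr}(G_0^\dagger\mathcal O_1^*P_W\mathcal O_1)\\&=\phi(V\oplus\Theta_VW_{i-1})-\phi(V\oplus\Theta_VW_i).\end{aligned} \tag{15}$$

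*Step 4: that dimension is large.* Let $\mathcal O_W$ be an isometric observability map onto $W$. By Lemma 1(c), $\mathcal O_W^*P_{U_+}\mathcal O_W$ belongs to the set $\mathcal E_q$ of its pair. Zero padding does not change that set, and $q>0$ by (14).

Apply Proposition 3 to the unpadded pair, with $\eta=4\delta^2$. It gives a model space $U$ with $\dim U<q/(4\delta^2)$. Since the columns of $F$ lie in $W$, (7) and (14) give
$$\|P_U^\perp F\|_2^2\le\frac{\|F\|_2^2-\frac{25}2\delta^2}{1-4\delta^2}+O(\xi)\le\|F\|_2^2-\tfrac92\delta^2+O(\xi).$$
This step is used only in the analysis, so $\xi$ may be arbitrarily small. We obtain $\|P_UF\|_2>2\delta$.

Suppose that $\dim U\le2^{i-1}$. If $i=0$, then $U=0$, which is impossible. If $i\ge1$, property (9) for $W_{i-1}$ gives $\|P_UH_1\|_2\le\delta$. Property (9) for $W_i$ gives
$$\|P_UP_W^\perp H_1\|_2\le\|(P_{W+U}-P_W)H_1\|_2\le\delta.$$
As $F=H_1-P_W^\perp H_1$, we get $\|P_UF\|_2\le2\delta$, a contradiction.

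Thus $q>4\delta^2\cdot2^{i-1}$. Together with (15), this proves the claim.

*Conclusion.* The drawn index is at least $i$ with probability $2^{-i}$, and the spaces $W_j$ are nested. So a round as in the claim lowers $\phi$ by at least $2\delta^2$ in conditional expectation.

The distance $\mathrm{dist}(\bar f,V)$ never increases, and it is zero if a run ends early. Let $\pi$ be the probability that it still exceeds $(1+\epsilon)\gamma$ at the end of a run. Then $2\delta^2T\pi\le r$, so $\pi\le1/4$.

Each round adds at most
$$\sum_{i=0}^\Lambda2^{-i}\cdot8\cdot2^i\delta^{-4}=8(\Lambda+1)\delta^{-4}$$
dimensions in expectation. By Markov's inequality, the final dimension exceeds $k_{\max}$ with probability at most $1/4$.

Each run therefore succeeds with probability at least $1/2$, and one of the five succeeds with probability at least $31/32$. In that case the returned model has error at most
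$$(1+\epsilon)\gamma+2\sigma\le(1+\epsilon)(\mathrm{opt}_r+\tau).$$

Finally, $\dim V\le2r+16Tr\delta^{-4}$ in every run. Each round constructs its input and residual from $\bar f$ and $V$ alone. So all realizations and SDPs have polynomial size, and the algorithm is efficient. ∎

### B.7 Proof of Theorem 3

Work on the event of Proposition 1. The chosen $\kappa$ and $\tau$ satisfy (6) for $\tilde f$. Also $\kappa/\tau=O(\sqrt N\log^2N)$, so $\ell=O(\log N)$, and $\tau\le\mathrm{err}_N$.

By the triangle inequality, the optimal order-$r$ error for $\tilde f$ is at most $\mathrm{opt}_r+\mathrm{err}_N$. Theorem 2 then gives
$$\Delta(M,\widehat M)\le\mathrm{err}_N+(1+\epsilon)(\mathrm{opt}_r+2\,\mathrm{err}_N)\le(1+\epsilon)\,\mathrm{opt}_r+5\,\mathrm{err}_N.$$
The total failure probability is at most $1/20+1/32<0.1$. The statement for order $r$ follows from Theorem 1 in the same way. The running times follow because $\tilde f$ has order at most $2mN$. ∎
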